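# How Often Can FedAvg Leave and Return to the Optimum? Sharp Bounds for Quadratic Objectives

Claude

*Autonomous unpublished manuscript*

***Abstract*—On heterogeneous data, Federated Averaging (FedAvg) converges to a point that depends on the number $K$ of local steps. The gap between this point and the global minimum is commonly expected to grow with $K$, up to the error of averaging the local minima. We determine how far this expectation can fail for strongly convex quadratics with exact gradients and full participation. Let the local minima lie within root-mean-square distance $1$ of the global minimum, and let the local learning rate be a fixed fraction of $1/L$, where $L$ is the smoothness constant. As the condition number $\kappa$ tends to infinity, the worst-case number of times that the gap rises to $1$ and falls back to $1/2$ is $(1+o(1))\ln^2\kappa/(2\pi^2)$. This count is attained with exact returns to the optimum, by two workers whose minima average exactly to the optimum. The same expression is the number of runs to convergence needed to predict the convergence point within distance $1$ for every $K$. Both results rest on a product formula for the largest gap at one value of $K$, given the values at which the gap vanishes.**

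***Index Terms*—Federated Learning, Data Heterogeneity, Lower Bounds**

## I. Introduction

We study the federated quadratic problem

$$\min_{x\in\mathbb R^d} f(x):=\frac1n\sum_{i=1}^n f_i(x),\qquad f_i(x)=\tfrac12(x-x_i^*)^TA_i(x-x_i^*),\tag{1}$$

with $A_i\succ0$ and global minimum $x^*$. In each round of FedAvg [2], shown in Algorithm 1, the workers take $K$ gradient steps of size $\gamma$ and the server aggregates the results. For $\gamma<1/\max_i\|A_i\|$, the only fixed point is

$$\hat x_K=\Big(\sum_iQ_i(K)\Big)^{-1}\sum_iQ_i(K)x_i^*,\qquad Q_i(K)=I-(I-\gamma A_i)^K.\tag{2}$$

It does not depend on the global learning rate. We have $\hat x_1=x^*$, and $\hat x_K$ tends to $\hat x_\infty:=\frac1n\sum_ix_i^*$ as $K\to\infty$.

Wang, Wang, Chen and Ji [1] call $\hat x_K$ the *convergence point* and propose measuring heterogeneity through the local minima. Their convergence bounds consist of an initialization term and a multiple of the squared *gap* $\|\hat x_K-x^*\|^2$. To interpret the bounds, they state that the gap increases with $K$ [1, Remark 1] and that [1, Eq. (17)]

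$$\|\hat x_K-x^*\|\le\|\hat x_\infty-x^*\|.\tag{3}$$

Section III shows that both statements can fail. We therefore ask what the local minima do imply about the curve $K\mapsto\hat x_K$.

*Assumption 1 (Bounded Spread of the Minima):* We have $0<\mu<L$, $0<\gamma<1/L$, and

$$\mu I\preceq A_i\preceq LI\quad\forall i,\qquad \frac1n\sum_{i=1}^n\|x_i^*-x^*\|^2\le1.\tag{4}$$

The last condition only fixes the unit of length, and $n$ and $d$ are arbitrary. We write $\kappa=L/\mu$ and $\tau=1/(\gamma\mu)$.

In this work, we prove three results under Assumption 1.

- Suppose that the gap vanishes on a finite set $Z\ni1$ of values of $K$. For $(|Z|+2)^3/(\gamma(L-\mu))\le P\le\tau$, the largest possible gap at $K=P$ is $\sqrt{\tau/P}\prod_{z\in Z}\frac{|P-z|}{P+z}$, up to a factor polynomial in $|Z|$ (Theorem 1).
- For fixed $\gamma L$ and $\kappa\to\infty$, the gap can rise to $1$ and fall back to $1/2$ as many as $(1+o(1))\ln^2\kappa/(2\pi^2)$ times, and no more (Theorem 2). We also find the sharp constant at every height $\kappa^a$ with $a<1/2$.
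- In the same limit, the gap can be prescribed freely in $[0,1]$ at that many values of $K$. The same number of runs to convergence is necessary and sufficient to predict the whole curve within distance $1$ (Theorem 3 and Corollary 1).

All our lower bounds hold with two workers and $\hat x_\infty=x^*$, so that the right side of (3) is zero.

## II. Related Works

The fixed point (2) is well known [1], [3], [4]. Malinovsky et al. [5] bound the gap by an increasing function of $K$. Patel et al. [6] control it through first- and second-order heterogeneity, and Mangold et al. [7] expand it for small learning rates. M. Wang [8] characterizes the worst-case trade-off between fixed-point error and conditioning, in terms of the local gradients at $x^*$. Charles and Konečný [4, Sec. 4.3] state that the gap is at most $8\max_i\|x_i^*\|$; Section III also gives a counterexample to this bound. These works bound the gap for one choice of hyperparameters at a time. We know of no earlier sharp bound on how it can vary with $K$ on a single instance.

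Prescribing an error curve has precedents for GMRES [9] and for generalization curves [10]. Our analytic tools are classical. Laplace transforms with prescribed zeros are the basis of the moment method of Fattorini and Russell [11]. Nodes whose density is linear on a logarithmic scale come from rational approximation [12], [13].

**Algorithm 1:** FedAvg with exact gradients

**Input:** $\gamma,\eta,K,\bar x^0$. For $r=0,1,\dots$:

1. Each worker $i$ starts at $\bar x^r$ and applies $x\leftarrow x-\gamma\nabla f_i(x)$ exactly $K$ times, obtaining $x_i^{r,K}$.
2. The server sets $\bar x^{r+1}=\bar x^r+\eta\big(\frac1n\sum_ix_i^{r,K}-\bar x^r\big)$.

## III. Motivation: More Local Steps Can Remove the Gap

Take four scalar workers with $\gamma=1$, $A_i=1-i/5$, and local minima $3,-8,7,-2$. By (2),

$$\hat x_K=-\frac{3-8\cdot2^K+7\cdot3^K-2\cdot4^K}{4\cdot5^K-1-2^K-3^K-4^K}.$$

For $K=1,2,3,4,\infty$, this equals $0,\,-\frac1{35},\,0,\,\frac{35}{1073},\,0$. Three local steps give the exact solution, while two or four do not.

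The gap can also be much larger than the spread of the minima. Given $A_1\succ0$, a vector $v\ne0$ and a vector $u\perp v$, define a *mirror pair* of workers by

$$U=I-2vv^T/\|v\|^2,\qquad A_2=UA_1U,\qquad x_1^*=u,\qquad x_2^*=-u.$$

Then $Q_2=UQ_1U$, $Uu=u$ and $Uv=-v$. Hence $(Q_1-Q_2)u=(I-U)Q_1u$ and $(Q_1+Q_2)v=(I-U)Q_1v$. Both vectors are multiples of $v$, so (2) gives

$$\hat x_K=\frac{v^TQ_1(K)u}{v^TQ_1(K)v}\,v.\tag{5}$$

For example, take $A_1=\operatorname{diag}(\mu,\frac{\mu+L}2,L)$, $v=(\sqrt\kappa,1,1)$ and $u=(1/\sqrt\kappa,-2,1)$. Then $x^*=\hat x_\infty=0$ and $\|u\|\le\sqrt6$. However, $v^TQ_1(2)u=-\gamma^2(L-\mu)^2/2$ and $v^TQ_1(2)v\le6\gamma L$, so

$$\|\hat x_2-x^*\|\ge\frac{\gamma L}{12}\Big(1-\frac1\kappa\Big)^2\sqrt\kappa.$$

For fixed $\gamma L$, this is unbounded in $\kappa$. The next section determines how large gaps and exact returns can be combined.

## IV. Theoretical Results

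### A. The Largest Gap Compatible with Given Zeros

*1) Preliminaries:* For a finite set $Z\subset(0,\infty)$ and $P>0$, define

$$B_Z(P)=\prod_{z\in Z}\frac{|P-z|}{P+z}=\prod_{z\in Z}\tanh\frac{|\ln P-\ln z|}2.$$

Our upper bounds come from allowing $K$ to be complex.

*Lemma 1 (Complex Numbers of Steps):* Under Assumption 1, $y(K)=\hat x_K-x^*$ extends to an analytic function on $\operatorname{Re}t>0$ that is real for real $t$ and satisfies

$$\|y(t)\|^2\le1+\tau/\operatorname{Re}t.\tag{6}$$

Moreover,

$$\|\hat x_K-\hat x_\infty\|\le3e^{-K/\tau}\qquad\text{for }K\ge\tau.\tag{7}$$

*Proof:* Put $u_i=x_i^*-x^*$, $D_i=(I-\gamma A_i)^t$ and $Q_i=I-D_i$. Since $\|D_i\|\le e^{-\operatorname{Re}t/\tau}<1$, the equation $\sum_iQ_i(y-u_i)=0$ has a unique solution, analytic in $t$. Write $H$ for the conjugate transpose. Then

$$2\operatorname{Re}(y^HQ_iy)=\|Q_i^Hy\|^2+\|y\|^2-\|D_i^Hy\|^2,$$

$$2\operatorname{Re}(y^HQ_iu_i)\le\|Q_i^Hy\|^2+\|u_i\|^2.$$

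The two left sides have the same average over $i$. Thus $(1-e^{-2\operatorname{Re}t/\tau})\|y\|^2\le1$, and (6) follows from $1/(1-e^{-s})\le1+1/s$.

For (7), use $\hat x_K-\hat x_\infty=\frac1n\sum_iD_i(y-u_i)$ and $\|y(K)\|\le\sqrt2$. ∎

We use the Schwarz lemma in the following standard form [14, Ch. I]. If $\Psi$ is analytic on the right half-plane, $|\Psi|\le1$, and $\Psi$ vanishes on $Z$, then $|\Psi(P)|\le B_Z(P)$ for $P>0$.

*Lemma 2 (Zeros Force Decay):* Let $C>0$ and $\beta\in\{\frac12,1\}$. Let $G$ be a scalar analytic function on $\operatorname{Re}t>0$ with $|G(t)|\le(C+\tau/\operatorname{Re}t)^\beta$. If $G$ vanishes on a set $Z$ of $m\ge1$ positive numbers, then for all $P>0$,

$$|G(P)|\le4\big[(m+1)(C+\tau/P)\big]^\beta B_Z(P).$$

*Proof:* Let $q=1+1/m$. On the sector $|\arg t|<\pi/(2q)$,

$$\operatorname{Re}t\ge|t|\sin\frac{\pi}{2(m+1)}\ge\frac{|t|}{m+1},\qquad C+\frac\tau{|t|}\le\sqrt2\,\Big|C+\frac\tau t\Big|.$$

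Thus the analytic function $G(t)/(C+\tau/t)^\beta$ is bounded there by $(\sqrt2(m+1))^\beta$. The map $t\mapsto t^q$ takes the sector onto the right half-plane. The Schwarz lemma therefore improves the bound at $P$ by the factor

$$\prod_{z\in Z}\tanh\frac{q|\ln P-\ln z|}2\le q^mB_Z(P)\le eB_Z(P).$$

Finally, $e\sqrt2<4$. ∎

*2) Construction:* For a finite signed measure $\nu$ on $[\mu,L]$, define

$$\hat\nu(K)=\int(1-\gamma\lambda)^K\,d\nu(\lambda),\qquad\|\nu\|=\int\sqrt{\lambda/\mu}\;d|\nu|(\lambda).$$

Let $\|\nu\|\le1$, and let $S$ be a finite set of nonnegative integers. The vector $(\hat\nu(K))_{K\in S}$ lies in the convex hull of the compact set

$$\Big\{\pm\sqrt{\mu/\lambda}\,\big((1-\gamma\lambda)^K\big)_{K\in S}:\lambda\in[\mu,L]\Big\}.$$

By Carathéodory's theorem, some measure with at most $|S|+1$ atoms and norm at most $1$ has the same values on $S$. We call this replacement *thinning on $S$*.

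*Lemma 3 (From Measures to Workers):* Fix distinct $\lambda_1,\dots,\lambda_N\in[\mu,L]$, and let $(n,d)$ be either $(2,N+1)$ or $(2N,2)$. There are Hessians with spectra in $[\mu,L]$, a unit vector $w$, and numbers $\alpha_K\ge\tau/(2NK)$ with the following property. For every $\nu$ supported on the $\lambda_j$ with $\hat\nu(0)=\hat\nu(1)=0$, there are local minima, linear in $\nu$ and of norm at most $\|\nu\|$, such that

$$x^*=\hat x_\infty=0,\qquad\hat x_K=\alpha_K\hat\nu(K)\,w\quad\forall K\ge1.$$

*Proof:* Let $u_j=-\nu(\{\lambda_j\})\sqrt{\lambda_j/\mu}$, so that $\sum_j|u_j|=\|\nu\|$. Both cases use $Q_i(K)\preceq\gamma KA_i$.

For two workers, take the mirror pair with $A_1=\operatorname{diag}(\mu,\lambda_1,\dots,\lambda_N)$ and

$$u=(0,u_1,\dots,u_N),\qquad v=\Big(1,\sqrt{\tfrac{\mu}{N\lambda_1}},\dots,\sqrt{\tfrac{\mu}{N\lambda_N}}\Big).$$

Since $\hat\nu(0)=0$, we have $v^Tu=0$ and $v^TQ_1(K)u=\hat\nu(K)/\sqrt N$. Also $\|v\|\ge1$ and $v^TQ_1(K)v\le2K/\tau$. Now apply (5).

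In the plane, use one worker for each unit vector $v_j^\pm=(\pm\sqrt{1-\mu/\lambda_j},\sqrt{\mu/\lambda_j})$. Its Hessian is $\mu I+(\lambda_j-\mu)v_j^\pm(v_j^\pm)^T$ and its minimum is $u_jv_j^\pm$. By symmetry, the average of the $Q_i(K)$ is diagonal, and its second diagonal entry is at most $2K/\tau$. The average of the $Q_i(K)x_i^*$ is $(0,\hat\nu(K)/N)$. Now apply (2).

In both cases the local minima average to zero, and $x^*=\hat x_1=0$ because $\hat\nu(1)=0$. ∎

*Lemma 4 (Prescribed Zeros):* Let $Z\ni1$ be a finite set of positive integers, let $M=|Z|+2$, and let $P$ be an integer with

$$\frac{M^3}{\gamma(L-\mu)}\le P\le\tau.\tag{8}$$

There is a measure $\nu$ with $\|\nu\|\le1$ and $\hat\nu(0)=0$ such that $\hat\nu(K)$ is a positive multiple of $\prod_{z\in Z}(K-z)$ for each $K\ge1$, and

$$|\hat\nu(P)|\ge\frac{\sqrt{P/\tau}}{30M^3}\,B_Z(P).$$

*Proof:* Put $\delta=M^2/P$ and define

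$$E_z(t)=\int_0^\delta e^{-s(t+z+P/M)}ds=\frac{1-e^{-\delta(t+z+P/M)}}{t+z+P/M},$$

$$F(t)=P\,E_P(t)\prod_{z\in Z\cup\{0\}}(t-z)E_z(t).$$

The identity $(t-z)E_z(t)=1-e^{-\delta(t+z+P/M)}-(2z+P/M)E_z(t)$ shows that each factor of the product is the Laplace transform of a finite real measure on $[0,\delta]$. The factor $E_P$ is the transform of a bounded function on $[0,\delta]$. By convolution,

$$F(t)=\int_0^{M^3/P}e^{-st}\phi(s)\,ds$$

for a bounded real function $\phi$.

For $\operatorname{Re}t\ge0$, each of the $M$ exponentials $e^{-\delta(t+z+P/M)}$ has modulus at most $e^{-M}$. Since $M\ge3$, we have $Me^{-M}<0.15$. On the imaginary axis, this gives $|F(t)|\le e^{0.15}P/|t+P|$. Plancherel's theorem yields $\int\phi^2\le e^{0.3}P/2\le P$, and Cauchy–Schwarz yields $\int|\phi|\le M^{3/2}$. At $t=P$,

$$|F(P)|\ge\frac{(1-e^{-M})^M}{2(1+1/M)^M}B_Z(P)\ge\frac{0.85}{2e}B_Z(P)\ge\frac17B_Z(P).$$

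Define $\lambda(s)$ by $1-\gamma\lambda(s)=(1-\gamma\mu)e^{-s}$. Then $\mu\le\lambda(s)\le\mu+s/\gamma$. By (8), on $[0,M^3/P]$ we have $\lambda(s)\le L$ and $\lambda(s)/\mu\le2M^3\tau/P$.

Let $\nu_0$ be the image of $\phi(s)\,ds$ under $\lambda$. Then

$$\hat\nu_0(K)=(1-1/\tau)^KF(K),\qquad\|\nu_0\|\le\sqrt2M^3\sqrt{\tau/P}.$$

Since $27\le P\le\tau$, we have $(1-1/\tau)^P\ge1/3$. Divide $\nu_0$ by $\sqrt2M^3\sqrt{\tau/P}$ and use $21\sqrt2<30$. The sign statement holds because $E_z(K)>0$. ∎

*Theorem 1:* Let $Z\ni1$ be a set of $m$ positive integers, and let $P$ be a positive integer. If Assumption 1 holds and $\hat x_K=x^*$ for all $K\in Z$, then

$$\|\hat x_P-x^*\|\le4\sqrt{(m+1)(1+\tau/P)}\;B_Z(P).$$

Conversely, suppose that (8) holds with $M=m+2$. Then some two-worker instance satisfying Assumption 1 has $\hat x_K=x^*$ for all $K\in Z\cup\{\infty\}$ and

$$\|\hat x_P-x^*\|\ge\frac{\sqrt{\tau/P}}{80(m+2)^4}\;B_Z(P).$$

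*Proof:* For the upper bound, apply Lemma 2 with $\beta=\frac12$ to $w^Ty(t)$, for each real unit vector $w$. For the lower bound, thin the measure of Lemma 4 on $Z\cup\{0,P\}$. Then apply Lemma 3 with $N\le M+1\le4M/3$. ∎

*Remark 1 (What Replaces (3)):* Take $Z=\{1\}$. For $27/(\gamma(L-\mu))\le K\le\tau$, the worst-case gap is $\Theta(\sqrt{\tau/K})$, even when $\hat x_\infty=x^*$. For $K\ge\tau$, inequality (7) shows that (3) holds with the added term $3e^{-K/\tau}$. In the worst case, the average of the minima thus describes FedAvg only once the workers nearly solve their local problems.

### B. Counting the Returns to the Optimum

From now on, $\gamma L\in(0,1)$ is fixed, $\kappa\to\infty$, and $\Lambda=\ln\kappa$. Asymptotic estimates may depend on $\gamma L$ and on the exponents $a,b$ below. They are uniform in the instance, including $n$ and $d$.

An instance makes *$m$ excursions of height $\varepsilon$* if there are positive integers $P_1<K_1<\dots<P_m<K_m$ with

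$$\|\hat x_{P_j}-x^*\|\ge\varepsilon,\qquad\|\hat x_{K_j}-x^*\|\le\varepsilon/2\qquad\forall j.\tag{9}$$

By (6), the gap is always $O(\sqrt\kappa)$, so we consider heights $\kappa^a$ with $a<1/2$. Define $H_a(s)=\max\{0,(\frac12-a)\Lambda-\frac s2\}$ and

$$c(a)=\frac{2}{\pi^2\Lambda^2}\int_0^\Lambda H_a(s)\,ds=\frac1{2\pi^2}\begin{cases}1-4a,&a\le0,\\(1-2a)^2,&0\le a<\frac12.\end{cases}$$

We have $-\ln B_Z(P)=\sum_{z\in Z}g(\ln P-\ln z)$, where

$$g(s)=\ln\coth\frac{|s|}2=\sum_{l\ge1\text{ odd}}\frac2le^{-l|s|},\qquad\int_{\mathbb R}g=\frac{\pi^2}2.\tag{10}$$

The next lemma places the zeros so that the expression in Theorem 1 has a nearly constant height.

*Lemma 5 (A Balanced Grid):* Fix $b<1/2$. There are integers $1<P_1<K_1<\dots<P_m<K_m$ with $m=(c(b)+o(1))\Lambda^2$ such that, for $Y=\{K_1,\dots,K_m\}$, the following hold uniformly.

1. If $P$ is one of these $2m$ integers, then $\sqrt{\kappa/P}\,B_{Y\setminus\{P\}}(P)\ge\kappa^{b-o(1)}$.
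2. If $\Lambda^{3/2}\le P\le\kappa e^{\sqrt\Lambda}$, then $\sqrt{1+\tau/P}\,B_Y(P)\le\kappa^{b+o(1)}$.
3. All but $O(\Lambda^{3/2})$ indices satisfy $e^{\sqrt\Lambda}\le P_j<K_j\le\kappa$.

*Proof:* Let $p=\frac2{\pi^2}H_b$ on $J=[\frac54\ln\Lambda,\ \Lambda+2\sqrt\Lambda]$, and let $p=0$ elsewhere. Put $\Phi(s)=\int_{-\infty}^sp$ and $m=\lfloor\Phi(\infty)\rfloor$. Let $P_j$ and $K_j$ be the least integers with $\Phi(\ln P_j)\ge j-\frac12$ and $\Phi(\ln K_j)\ge j$.

Since $p=O(\Lambda)$ and $p$ vanishes below $\frac54\ln\Lambda$, the value $\Phi(\ln K)$ changes by $O(\Lambda^{-1/4})$ between consecutive integers. Hence the $2m$ integers interlace, and their logarithms are at least $\Lambda^{-2}$ apart for large $\kappa$. Moreover, the number of points $\ln K_j$ in any interval equals the integral of $p$ over that interval, up to $O(1)$. This gives the value of $m$ and item 3.

Let $\tilde g=\min\{g,g(\Lambda^{-2})\}$. Its maximum is $O(\ln\Lambda)$, and its superlevel sets are intervals. Integrating the counting estimate over these sets gives

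$$\sum_j\tilde g(x-\ln K_j)=\int g(x-s)p(s)\,ds+O(\ln\Lambda).\tag{11}$$

Here we replaced $\tilde g$ by $g$ in the integral, at a cost of $O(\Lambda^{-1}\ln\Lambda)$.

Because $H_b$ is $\frac12$-Lipschitz, (10) gives $\frac2{\pi^2}\int_{\mathbb R}g(x-s)H_b(s)\,ds=H_b(x)+O(1)$. The integral in (11) is therefore at most $H_b(x)+O(1)$. Since $g$ decays exponentially, it is at least $H_b(x)-o(\Lambda)$ when $x\in J$ is at distance at least $\frac14\ln\Lambda$ from both ends of $J$.

Set $x=\ln P$. In item 1, separation gives $g=\tilde g$ in every term with $K_j\ne P$. Also, $H_b$ is positive somewhere in $[\ln(P-1),\ln P]$, so $H_b(x)\le\ln(\kappa^{-b}\sqrt{\kappa/P})+1$. The upper estimate for (11) proves item 1.

Item 2 follows from the lower estimate, using $g\ge\tilde g$, $H_b(x)\ge\ln(\kappa^{-b}\sqrt{\kappa/P})$ and $1+\tau/P\le\kappa^{1+o(1)}/P$. ∎

To rule out better, uneven arrangements, we need one more estimate.

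*Lemma 6 (Crowding):* Any $N\ge2$ distinct points $s_j$ in an interval of length $W$ satisfy

$$\frac1N\sum_j\sum_{k\ne j}g(s_j-s_k)\ge\frac{\pi^2N}{2(W+2)}-2\ln N-4.$$

*Proof:* Take the interval to be $[0,W]$ and fix $l\ge1$. On $[0,\infty)$, let $\psi(s)=\sum_{j:s_j\le s}e^{-l(s-s_j)}$. Let $\chi(s)=1$ for $s\le W$ and $\chi(s)=2e^{-l(s-W)}$ otherwise. Direct integration gives $\int\psi\chi=N/l$ and $\int\chi^2=W+2/l$. By Cauchy–Schwarz,

$$\sum_{j,k}e^{-l|s_j-s_k|}=2l\int\psi^2\ge\frac{2N^2}{l(W+2)}.$$

Subtract the $N$ diagonal terms, multiply by $2/l$, and sum over odd $l\le N$. Over these $l$ we have $\sum l^{-2}\ge\pi^2/8-1/N$ and $\sum l^{-1}\le1+\ln N$. The claim now follows from (10). ∎

*Theorem 2:* Fix $\gamma L\in(0,1)$ and $a<1/2$. As $\kappa\to\infty$, the largest number of excursions of height $\kappa^a$ under Assumption 1 is

$$(c(a)+o(1))\ln^2\kappa.$$

This asymptotic count is attained with $\hat x_{K_j}=x^*$ for every $j$ and $\hat x_\infty=x^*$. One may take either $n=2$ and $d=O(\ln^2\kappa)$, or $d=2$ and $n=O(\ln^2\kappa)$.

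*Proof of the lower bound:* Fix $b\in(a,\frac12)$. Keep only the indices in item 3 of Lemma 5, and relabel them $1,\dots,m$. Then $m=(c(b)+o(1))\Lambda^2$. Let $Z=\{1,K_1,\dots,K_m\}$. Deleting zeros increases $B$, and adding the zero $1$ costs at most a factor of $2$. Thus item 1 holds with $Z$ in place of $Y$. Every retained integer satisfies (8) for large $\kappa$, because $M=O(\Lambda^2)$ and $\tau>\kappa$.

Let $\nu_j$ be the measure of Lemma 4 for $(Z,P_j)$, and put $\nu=\frac1m\sum_j\nu_j$. At each $K$, the numbers $\hat\nu_j(K)$ all have the same sign. Hence $|\hat\nu(P_j)|\ge|\hat\nu_j(P_j)|/m$.

Thin $\nu$ on $Z\cup\{0,P_1,\dots,P_m\}$ and apply Lemma 3 with $N=O(\Lambda^2)$. The gap vanishes on $Z\cup\{\infty\}$, and for large $\kappa$,

$$\|\hat x_{P_j}-x^*\|\ge\Lambda^{-O(1)}\sqrt{\tau/P_j}\,B_Z(P_j)\ge\kappa^{b-o(1)}\ge\kappa^a.$$

Let $b\downarrow a$ and use the continuity of $c$.

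*Proof of the upper bound:* Suppose that (9) holds with $\varepsilon=\kappa^a$, and call its $2m$ integers *test points*. For large $\kappa$, (7) shows that at most one test point exceeds $\kappa e^{\sqrt\Lambda}$.

The analytic function $G(t)=y(t)^Ty(t)-\varepsilon^2/2$ is real on $(0,\infty)$. At the test points, it alternates in sign and has modulus at least $\varepsilon^2/4$. By (6), $|G(t)|\le1+\varepsilon^2+\tau/\operatorname{Re}t$.

Split $[0,\Lambda+\sqrt\Lambda]$ into $\lceil\sqrt\Lambda\rceil$ intervals of equal length $W=\Theta(\sqrt\Lambda)$. Suppose that one such interval $J$ contains the logarithms $s_1<\dots<s_N$ of $N\ge2$ test points. Choose a zero of $G$ between each two consecutive ones among these test points, and let $Z$ be the set of these $N-1$ zeros.

For fixed $j$, match each $k\ne j$ with the chosen zero adjacent to $e^{s_k}$ on the side of $e^{s_j}$. This matching is a bijection, and $g(s)$ decreases with $|s|$. Lemma 2 with $\beta=1$ therefore gives

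$$\begin{aligned}\sum_{k\ne j}g(s_j-s_k)&\le-\ln B_Z(e^{s_j})\\&\le\ln(16N)+\ln\Big(1+\frac{1+\tau e^{-s_j}}{\varepsilon^2}\Big)\\&\le2H_a(s_j)+\ln N+O(\sqrt\Lambda).\end{aligned}$$

Averaging over $j$ and applying Lemma 6, we obtain

$$\frac{\pi^2N}{2(W+2)}\le2\max_JH_a+3\ln N+O(\sqrt\Lambda).$$

The test points are integers, so $\ln N=O(\Lambda)$. The last inequality then gives $N=O(\Lambda^{3/2})$. Substituting this back and using the Lipschitz property of $H_a$ yields

$$N\le\frac4{\pi^2}\int_JH_a+O(\Lambda).$$

This also holds when $N\le1$. Summing over the intervals gives $2m\le2c(a)\Lambda^2+O(\Lambda^{3/2})$. ∎

*Remark 2 (Training Loss and Two-Stage Learning Rates):* In these examples, all convergence points lie on one line through $x^*$. The excess loss $f(\hat x_K)-f(x^*)$ is thus a fixed multiple of the squared gap, and it oscillates in the same way. Tuning $\eta$ cannot remove the oscillation, since $\eta$ does not appear in (2).

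### C. Understanding a Sweep over K

The effect of $K$ is often assessed by training with a few values, as in [1, Sec. V]. We now determine how many values are needed in the worst case.

*Theorem 3:* Fix $\gamma L\in(0,1)$ and $a<1/2$, and let $\kappa\to\infty$. There are $m=(c(a)-o(1))\ln^2\kappa$ integers $K_1<\dots<K_m$, two Hessians, a unit vector $w$, and local minima depending linearly on $\xi\in\mathbb R^m$, such that

$$x^*=\hat x_\infty=0,\qquad\hat x_{K_j}=\xi_jw\quad\forall j.$$

Every $\hat x_K$ is a multiple of $w$, and Assumption 1 holds whenever $\|\xi\|_\infty\le\kappa^a$.

*Proof:* Take $b$ and $Z$ as in the lower bound of Theorem 2. Let $\nu_j$ be the measure of Lemma 4 for $(Z\setminus\{K_j\},K_j)$, thinned on $Z\cup\{0\}$. Apply Lemma 3 to the union of their atoms, which has $O(\Lambda^4)$ elements. This fixes the Hessians, $w$ and the $\alpha_K$.

By item 1 of Lemma 5, $\alpha_{K_j}|\hat\nu_j(K_j)|\ge\kappa^{b-o(1)}$. The measure

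$$\nu=\sum_j\frac{\xi_j\,\nu_j}{\alpha_{K_j}\hat\nu_j(K_j)}$$

gives $\hat x_{K_j}=\xi_jw$. If $\|\xi\|_\infty\le\kappa^a$, then $\|\nu\|\le m\kappa^{a-b+o(1)}\le1$ for large $\kappa$. Let $b\downarrow a$. ∎

A *trial* selects $K\in\{1,2,\dots,\infty\}$ and returns $\hat x_K$ exactly. A *predictor* knows $\mu,L,\gamma$ and sees the instance only through trials, which it may choose adaptively and at random. It succeeds if its estimates of all the points $\hat x_K$ are simultaneously accurate to within $\kappa^a$.

*Corollary 1:* Fix $\gamma L\in(0,1)$ and $a<1/2$. As $\kappa\to\infty$, the smallest trial budget that allows success with probability at least $1/2$ on every instance satisfying Assumption 1 is $(c(a)+o(1))\ln^2\kappa$. A fixed set of trials attains this asymptotic budget.

*Proof:* For the lower bound, apply Theorem 3 with an exponent $b\in(a,\frac12)$. Draw $\xi\sim\mathcal N(0,\sigma^2I_m)$ with $\sigma=\kappa^{(a+b)/2}$. Assumption 1 holds with probability $1-o(1)$.

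Each trial reveals one linear functional of $\xi$. After fewer than $m$ trials, some unit vector $h$ is orthogonal to all the queried functionals. By successive Gaussian conditioning, $h^T\xi$ still has law $\mathcal N(0,\sigma^2)$ given the answers and the predictor's randomness. Success requires locating $h^T\xi$ to within $\sqrt m\,\kappa^a$, which has probability at most $\sqrt m\,\kappa^a/\sigma=o(1)$. Some admissible instance therefore has success probability $o(1)$. Let $b\downarrow a$.

For the upper bound, take the grid $Y$ of Lemma 5 with $b<a$. Query $K=\infty$ and every element of $Z=Y\cup\{1,\dots,\lfloor\Lambda^{3/2}\rfloor\}$. Output the curve of any admissible instance that is consistent with the answers.

This instance and the true one have the same $x^*=\hat x_1$. Their curves agree on $Z$, so by Lemmas 1 and 2 they differ at $P$ by at most

$$8\sqrt{(|Z|+1)(1+\tau/P)}\,B_Z(P).$$

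This is zero for integers $P\le\Lambda^{3/2}$. By item 2 of Lemma 5, it is at most $\kappa^{b+o(1)}$ for the remaining $P\le\kappa e^{\sqrt\Lambda}$. For larger $P$, (7) bounds the difference by $6e^{-P/\tau}=o(\kappa^a)$. Let $b\uparrow a$. ∎

*Remark 3 (Doubling Can Miss a Large Gap):* Let $Z$ consist of the powers of two up to $\kappa$. For $P=3\cdot2^r$, the product $B_Z(P)$ exceeds a positive absolute constant, because $\sum_{k\in\mathbb Z}g(\ln3+k\ln2)<\infty$. Take the least such $P$ that satisfies (8), so that $P=\Theta(\Lambda^3)$. Theorem 1 gives an instance that is exact at $K=\infty$ and at every power of two up to $\kappa$, yet has gap $\kappa^{1/2-o(1)}$ at $P$.

## V. Conclusion

For heterogeneous quadratics, the gap of FedAvg need not increase with $K$, and it is not bounded by the error of averaging the local minima. The spread of the minima does constrain it. With unit spread and fixed $\gamma L$, the worst-case number of excursions of height $1$ is asymptotic to $\ln^2\kappa/(2\pi^2)$, and so is the number of trials needed to predict the curve to that accuracy.

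These counts are asymptotic worst cases. We have not optimized the lower-order terms, and we make no claim about how common the oscillations are on real data. Stochastic gradients and non-quadratic objectives are not covered by our analysis.
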